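# A Short Proof of the Sample Complexity Bound for Topology Estimation in Networks of LTI Systems

Claude

*Autonomous unpublished manuscript*

Abstract— **Tan and Willsky showed that a tree network of $p$ Gaussian processes, coupled by linear, time-invariant (LTI) filters, can be recovered with probability $1-\delta$ from $O(\log^{1+\varepsilon}(p^3/\delta))$ samples, under a normality assumption on the coherence estimates. We give a short proof for the same algorithm under the same assumption. In Fisher's $z$-coordinate, the mutual information at a single frequency is the 1-Lipschitz function $\log\cosh z$. Moreover, the assumed bias adds the same constant to every edge weight, so it does not affect the spanning tree. One Chernoff bound then completes the argument. The resulting bound is non-asymptotic and also allows $\varepsilon=0$.**

## I. Introduction

Suppose that a signal spreads through a tree of relays, each of which filters its input and adds noise. We hold one finite recording from every relay, but no wiring diagram. A natural way to recover the wiring is to estimate the mutual information (MI) rate of every pair of recordings and keep a spanning tree of maximum weight. How long must the recordings be for this to succeed?

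Tan and Willsky [1, Theorem 4.1] showed that a length polylogarithmic in the number of nodes $p$ suffices when the rates are computed from Bartlett's spectral estimates. Their proof has four lemmata. The first constructs an error exponent that depends on the coherence at a given frequency. The second carries it over to the MI rate, using a quadrature estimate for a random function, a union bound over frequencies and a compactness argument. The last two bound $O(p^3)$ crossover probabilities and add them up.

This paper makes two contributions. Firstly, we derive the theorem from a single elementary lemma. No coherence-dependent exponent, random quadrature, union bound over frequencies or large-deviations limit is needed. Secondly, the error bound is explicit and permits a fixed segment length, which removes the $\varepsilon$ from the exponent. The proof is in Appendices A and B. Two complements on the hypotheses, which the proof does not use, are stated in Section IV-C.

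The spanning tree method is due to Chow and Liu [2]. Bach and Jordan [3] learned graphs of time series from spectral estimates, and Materassi and Innocenti [4] identified trees of LTI systems from coherences. We keep the comparison of a non-edge with the edges on its path from [1], [5], [6]. Later finite-sample guarantees for other estimators include those of Jung [7] and the logarithmic bound of Doddi et al. [8]. Fiecas et al. [9] and Lamperski [10] gave non-asymptotic bounds for spectral estimates, and [10] covers Bartlett's method. A logarithmic rate is therefore to be expected, but these results impose bounds on the spectra that our proof does not need. Our tools are classical, including the use of convexity to handle an average of dependent variables [11]. What we add is the observation that the assumption of [1] can be used without ever leaving the $z$-coordinate.

## II. Preliminaries and System Model

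We work in the model of [1]. The network is a tree $\mathcal T=(\mathcal V,\mathcal E)$ on $\mathcal V=\{1,\dots,p\}$, with $p\ge3$, rooted at node 1. The root carries a zero-mean, stationary, ergodic Gaussian process $X_1$. If $j$ is a child of $i$, then

$$X_j=h_{j,i}*X_i+W_j. \tag{1}$$

Here $h_{j,i}$ is a non-zero, causal, stable filter with frequency response $H_{j,i}$. The $W_j$ are white Gaussian noises of power $\sigma_W^2>0$, independent of one another and of $X_1$.

Write $\Phi_u$ for the power spectral density (PSD) of $X_u$ and $\Phi_{u,v}$ for the cross PSD. The magnitude-squared coherence and the MI rate [12] of a pair $u\ne v$ are

$$|\gamma_{u,v}|^2:=\frac{|\Phi_{u,v}|^2}{\Phi_u\Phi_v},\qquad I_{u,v}:=-\frac1{4\pi}\int_0^{2\pi}\log\big(1-|\gamma_{u,v}(\omega)|^2\big)\,d\omega. \tag{2}$$

As in [1], every edge has a positive MI rate. We take the functions $|\gamma_{u,v}|^2$ to be continuous. This holds whenever $\Phi_1$ is continuous, and it is weaker than the $\mathcal C^2$ smoothness used in [1].

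For a child $j$ of $i$, and for any pair $u\neq v$,

$$|\gamma_{i,j}|^2=\frac{|H_{j,i}|^2\Phi_i}{\Phi_j}=1-\frac{\sigma_W^2}{\Phi_j}<1,\qquad |\gamma_{u,v}|^2=\prod_{e\in\mathrm{Path}(u,v)}|\gamma_e|^2, \tag{3}$$

where $\mathrm{Path}(u,v)$ is the set of edges between $u$ and $v$. The first formula is immediate from (1). The second is the usual product rule for Gaussian trees (cf. [6]). To check it, let $q$ be the nearest common ancestor of $u$ and $v$, and let $G_u,G_v$ be the products of the responses from $q$ down to $u,v$. Then $|\Phi_{u,v}|=|G_uG_v|\Phi_q$, and the product in (3) telescopes to $|G_uG_v|^2\Phi_q^2/(\Phi_u\Phi_v)$. At a zero of $\Phi_1$, we take (3) as the definition.

For any weights $w$ on pairs of nodes, put

$$\operatorname{gap}(w):=\min_{(u,v)\notin\mathcal E}\ \min_{e\in\mathrm{Path}(u,v)}(w_e-w_{u,v}). \tag{4}$$

In each term of (4), the identities (3) give $|\gamma_{u,v}|\le|\gamma_e|$, with strict inequality wherever $\gamma_e\neq0$. Hence $\xi:=\operatorname{gap}(I)>0$. This is the margin of [1, Eq. (20)], where the two terms are printed in the opposite order.

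Let $\hat{\mathcal T}_N$ be the tree estimated from $N$ consecutive samples of one sample path. For $0<\delta<1$, the *sample complexity* $N(p,\delta)$ is the least $N$ with $\mathbb P(\hat{\mathcal T}_N\ne\mathcal T)\le\delta$.

## III. The Algorithm of Tan and Willsky

Choose a number of segments $L\ge2$ and a segment length $M$, with $LM\le N$. Let $\iota=\sqrt{-1}$ and $\omega_k=2\pi(k+1/2)/M$ for $0\le k<M$.

1) Transform each segment (the normalization cancels in Step 2):
$$\widetilde X_u^{(l)}[k]:=M^{-1/2}\sum_{n=0}^{M-1}X_u[lM+n]\,e^{-\iota\omega_kn},\qquad 0\le l<L.$$

2) Form Bartlett's averages and the sample coherences:
$$\hat\Phi_{u,v}[k]:=\frac1L\sum_{l=0}^{L-1}\widetilde X_u^{(l)}[k]\,\overline{\widetilde X_v^{(l)}[k]},\qquad |\hat\gamma_{u,v}[k]|^2:=\frac{|\hat\Phi_{u,v}[k]|^2}{\hat\Phi_{u,u}[k]\,\hat\Phi_{v,v}[k]}.$$

3) Output a maximum-weight spanning tree $\hat{\mathcal T}_N$ for the weights
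$$\hat I_{u,v}:=-\frac1{2M}\sum_{k=0}^{M-1}\log\big(1-|\hat\gamma_{u,v}[k]|^2\big). \tag{5}$$

Let $I^{(M)}_{u,v}$ be the deterministic sum obtained by putting $\gamma_{u,v}(\omega_k)$ in place of $\hat\gamma_{u,v}[k]$ in (5). It is a Riemann sum for (2), so $\operatorname{gap}(I^{(M)})\to\xi$. Every network therefore has constants $\xi_0>0$ and $M_0\in\mathbb N$ such that

$$\operatorname{gap}(I^{(M)})\ge\xi_0\qquad\text{for all }M\ge M_0. \tag{6}$$

These constants carry the dependence on the filters and the noise that is suppressed in [1]. As $p$ grows, the analysis in [1] treats as fixed both a lower bound on $\xi$ and the constant $B$ in the quadrature error $B/M^2$; see Eqs. (20) and (28) there. Under those conventions $\operatorname{gap}(I^{(M)})\ge\xi-2B/M^2$, so we may take

$$\xi_0=\xi/2,\qquad M_0=1+\big\lfloor2\sqrt{B/\xi}\big\rfloor,$$

independently of $p$. Thus (6) is not an additional hypothesis.

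## IV. Sample Complexity and Proof Outline

The *normality assumption* [1, Eqs. (13)–(14)] concerns Fisher's $z$-transform of the sample coherence [13], [14]. It says that, for each pair of nodes and each $k$,

$$Z_k:=\operatorname{arctanh}|\hat\gamma[k]|\sim\mathcal N(m_k,\lambda),\qquad \lambda:=\frac1{2(L-1)}, \tag{7}$$

where $m_k\ge0$ is given by

$$\tanh^2m_k=|\gamma(\omega_k)|^2+\lambda\big(1-|\gamma(\omega_k)|^2\big). \tag{8}$$

Nothing is assumed about the joint law across frequencies or across pairs.

### A. Logarithmic Sample Complexity

**Theorem 4.1 (Sample Complexity):** Under the normality assumption, for all $L\ge2$ and $M\ge M_0$,

$$\mathbb P(\hat{\mathcal T}_N\ne\mathcal T)\le p^2\exp\big(-(L-1)\xi_0^2/4\big). \tag{9}$$

Consequently, for every $\varepsilon>0$, the choice $M=\lceil L^\varepsilon\rceil$ gives

$$N(p,\delta)=O\Big(\log^{1+\varepsilon}\frac{p^3}\delta\Big), \tag{10}$$

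with a constant depending only on $\xi_0$, $M_0$ and $\varepsilon$. The choice $M=M_0$ gives

$$N(p,\delta)\le M_0\Big(2+\frac4{\xi_0^2}\log\frac{p^2}\delta\Big). \tag{11}$$

Statement (10) is Theorem 4.1 of [1], with the segment length used there. Statement (11) shows that the segments need not grow once they are long enough to separate edges from non-edges.

### B. Proof Outline

The theorem rests on one lemma, which is proved in Appendix A.

**Lemma 4.2 (Concentration up to a Common Shift):** Let $c_L:=-\frac12\log(1-\lambda)$. Under the normality assumption, for every pair $u\neq v$, every $M\geq 1$ and every $t>0$,

$$\mathbb P\big(|\hat I_{u,v}-I^{(M)}_{u,v}-c_L|\ge t\big)\le2e^{-(L-1)t^2}. \tag{12}$$

The right side of (12) involves neither the coherence nor $M$. The shift $c_L$ is the same for all pairs, so it cancels in (4). A union bound over pairs then shows that $\operatorname{gap}(\hat I)>0$ with high probability, which forces $\hat{\mathcal T}_N=\mathcal T$. This step is in Appendix B.

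### C. Two Complements on the Hypotheses

The first complement shows that uniformity in $p$ can be checked from the filters themselves, without any convention on $\xi$ or $B$.

**Proposition 4.3 (Uniform Constants):** Suppose that all filters lie in a compact set $\mathcal H\subset\ell^1\setminus\{0\}$, for instance a finite set. Suppose also that $\Phi_1\ge a\sigma_W^2$ for some $0<a\le1$. Then (6) holds with $\xi_0$ and $M_0$ depending only on $\mathcal H$ and $a$, whatever the size and shape of the tree.

The second concerns (7), which is an idealization: a non-negative variable cannot be exactly normal. Our proof does not exploit this. It uses (7) only through the bound $\mathbb E e^{s|Z_k-m_k|}\le2e^{\lambda s^2/2}$ for $s>0$, which non-negative variables can satisfy. At the cost of a longer argument, the assumption can also be dropped.

Let $S_{u,v}(\omega)$ be the $2\times2$ spectral density matrix of $(X_u,X_v)$. If $\Phi_1$ is continuous and positive, these matrices are continuous, and by (3) they are positive definite. There is then a non-decreasing $\rho:[0,\pi]\to[0,\infty)$ with $\rho(0+)=0$ such that

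$$S_{u,v}(\omega+\theta)\preceq e^{\rho(|\theta|)}S_{u,v}(\omega)\qquad\text{for all }u\ne v,\ \omega\in\mathbb R,\ |\theta|\le\pi, \tag{13}$$

where $\preceq$ is the positive semidefinite order.

**Proposition 4.4 (Recovery without Normality):** Let $\Phi_1$ be continuous and positive, and do not assume (7). There are $c>0$ and $M_1$, depending only on $\rho$ and a lower bound for $\xi$, such that

$$\mathbb P(\hat{\mathcal T}_N\ne\mathcal T)\le4p^2Me^{-cL}\qquad\text{for all }L\ge2,\ M\ge M_1.$$

In particular, $M=M_1$ gives $N(p,\delta)=O(\log(p/\delta))$.

For growing networks this requires a common $\rho$, which Theorem 4.1 does not.

## V. Conclusion

In the $z$-coordinate, each estimated MI rate is an average of 1-Lipschitz functions of normal variables, and the assumed bias shifts all weights equally. These two facts yield the theorem of Tan and Willsky, with explicit constants and a logarithmic rate. We have not tried to optimize the dependence on the filters. Since Lemma 4.2 allows arbitrary dependence across frequencies, information about their joint law might reduce the factor $M_0$ in (11).

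## Appendix

### A. Proof of Lemma 4.2

Fix the pair and let $f(z):=\log\cosh z=-\frac12\log(1-\tanh^2z)$. Equation (8) says that

$$1-\tanh^2m_k=(1-\lambda)\big(1-|\gamma(\omega_k)|^2\big).$$

Therefore

$$\hat I=\frac1M\sum_kf(Z_k),\qquad I^{(M)}+c_L=\frac1M\sum_kf(m_k).$$

Since $|f'|=|\tanh|\le1$,

$$\Delta:=|\hat I-I^{(M)}-c_L|\le\frac1M\sum_k|Z_k-m_k|.$$

For $s>0$, convexity of the exponential, the inequality $e^{|x|}\le e^x+e^{-x}$ and (7) give

$$\mathbb E e^{s\Delta}\le\frac1M\sum_k\mathbb E e^{s|Z_k-m_k|}\le2e^{\lambda s^2/2}.$$

Markov's inequality with $s=t/\lambda$ yields $\mathbb P(\Delta\ge t)\le2e^{-t^2/(2\lambda)}=2e^{-(L-1)t^2}$. ∎

### B. Proof of Theorem 4.1

Apply Lemma 4.2 with $t=\xi_0/2$ to all $\binom p2$ pairs. Outside an event of probability at most $p^2e^{-(L-1)\xi_0^2/4}$, every pair satisfies $|\hat I_{u,v}-I^{(M)}_{u,v}-c_L|<\xi_0/2$. By (6), $\operatorname{gap}(\hat I)>0$.

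The standard exchange argument now gives $\hat{\mathcal T}_N=\mathcal T$. If $\hat{\mathcal T}_N$ contained a pair $(u,v)\notin\mathcal E$, deleting it would leave two components, and some $e\in\mathrm{Path}(u,v)$ would join them. Replacing $(u,v)$ by $e$ would increase the weight, a contradiction. This proves (9).

The right side of (9) is at most $\delta$ once $L\ge L_0:=1+\lceil4\xi_0^{-2}\log(p^2/\delta)\rceil$. Taking $L=L_0$ and $M=M_0$ proves (11). Taking $L=\max\{L_0,\lceil M_0^{1/\varepsilon}\rceil\}$ and $M=\lceil L^\varepsilon\rceil$ gives $M\ge M_0$ and $LM\le2L^{1+\varepsilon}$, which proves (10). ∎

### C. Proof of Proposition 4.3

Put $K:=a^{-1}+\max_{h\in\mathcal H}\|h\|_1^2\geq 1$. Every PSD is at least $a\sigma_W^2$, so the PSD of a child is at most $K$ times that of its parent.

Let $(u,v)\notin\mathcal E$ and $e=(i,j)\in\mathrm{Path}(u,v)$. Choose an edge $e'=(i',j')$ adjacent to $e$ on this path, with parents written first in both edges. Then $j'$ is $i$, a child of $i$ or a child of $j$. Hence $\Phi_{j'}\le K^2\Phi_i$, and (3) gives

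$$\frac{1-|\gamma_{u,v}|^2}{1-|\gamma_e|^2}\ge\frac{1-|\gamma_e|^2|\gamma_{e'}|^2}{1-|\gamma_e|^2}=1+\frac{|H_{j,i}|^2\Phi_i}{\Phi_{j'}}\ge1+\frac{|H_{j,i}|^2}{K^2}.$$

It follows that

$$\operatorname{gap}(I^{(M)})\ge\min_{h\in\mathcal H}\frac1{2M}\sum_k\log\big(1+K^{-2}|H(\omega_k)|^2\big).$$

The functions $\log(1+K^{-2}|H|^2)$, $h\in\mathcal H$, form a compact and hence equicontinuous subset of $\mathcal C[0,2\pi]$. So these Riemann sums converge uniformly in $h$. Their limits are positive and continuous in $h$, and we may take $\xi_0$ to be half the smallest limit. ∎

### D. Proof of Proposition 4.4

As in [10], we separate the bias from the fluctuation of a Gaussian quadratic form. We use the following consequence of [15, Lemma 1]. If the $g_r$ are finitely many independent standard normal variables, $\alpha\neq0$ has non-negative entries and $\tau>0$, then

$$\mathbb P\Big(\Big|\sum_r\alpha_r(g_r^2-1)\Big|\ge2\|\alpha\|_2\sqrt\tau+2\|\alpha\|_\infty\tau\Big)\le2e^{-\tau}. \tag{14}$$

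Let $\kappa:=e^{\rho(\pi)}$. Choose $\eta\in(0,1/4)$ with $\log\frac{1+4\eta}{1-4\eta}<\xi/4$, and $c>0$ with $2\kappa(\sqrt{2c}+c)\le\eta/2$. The Fejér kernels $F_M(\theta):=M^{-1}|\sum_{n=0}^{M-1}e^{\iota n\theta}|^2$ form an approximate identity. We can therefore choose $M_1$ so that, for $M\ge M_1$,

$$2\rho(\pi/M)<\frac\xi4,\qquad\frac1{2\pi}\int_{-\pi}^\pi F_M(\theta)\big(e^{\rho(|\theta|)}-1\big)\,d\theta\le\frac\eta2. \tag{15}$$

Fix a pair and an index $k$. Let $S=S_{u,v}(\omega_k)$, let $\hat S$ be the corresponding matrix of Bartlett averages, and put $D:=S^{-1/2}\hat SS^{-1/2}-\mathrm{Id}$. For a unit vector $x\in\mathbb C^2$, consider the process $y:=x^*S^{-1/2}(X_u,X_v)^{\mathsf T}$. By (13), its PSD $\psi$ satisfies $|\log\psi(\omega_k+\theta)|\le\rho(|\theta|)$. Also,

$$Q:=1+x^*Dx=\frac1L\sum_l|\widetilde y^{(l)}[k]|^2,\qquad\mathbb EQ=\frac1{2\pi}\int_{-\pi}^\pi F_M(\theta)\,\psi(\omega_k+\theta)\,d\theta.$$

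Thus $|\mathbb EQ-1|\le\eta/2$ by (15).

Since $\psi\le\kappa$, the covariance matrix of $(y[n])_{0\le n<LM}$ has norm at most $\kappa$. The same holds for $(\widetilde y^{(l)}[k])_l$, which is its image under a matrix with orthonormal rows. It also holds for the real Gaussian vector of the $2L$ real and imaginary parts, because $(\operatorname{Re}z)^2\le|z|^2$. Diagonalizing, $LQ$ has the law of $\sum_{r=1}^{2L}\alpha_rg_r^2$ with $0\le\alpha_r\le\kappa$. By (14) with $\tau=cL$,

$$\mathbb P(|x^*Dx|>\eta)\le2e^{-cL}.$$

Apply this to all pairs, all $k$, and the four vectors $(1,0)$, $(0,1)$, $(1,1)/\sqrt2$, $(1,\iota)/\sqrt2$. Outside an event of probability at most $4p^2Me^{-cL}$, every $D$ satisfies $|D_{11}|,|D_{22}|\le\eta$ and $|\operatorname{Re}D_{12}|,|\operatorname{Im}D_{12}|\le2\eta$. Then $\|D\|\le4\eta$, that is,

$$(1-4\eta)S\preceq\hat S\preceq(1+4\eta)S. \tag{16}$$

Finally, $-\frac12\log(1-|\gamma|^2)$ equals $J(S):=\frac12\log(S_{11}S_{22}/\det S)$. If $\beta_1S\preceq S'\preceq\beta_2S$ with $\beta_1>0$, then passing from $S$ to $S'$ multiplies both $S_{11}S_{22}$ and $\det S$ by factors in $[\beta_1^2,\beta_2^2]$. Hence $|J(S')-J(S)|\le\log(\beta_2/\beta_1)$.

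Applied to (16), this gives $|\hat I-I^{(M)}|<\xi/4$ for every pair. Applied to (13), it gives $|I^{(M)}-I|\le2\rho(\pi/M)<\xi/4$. Therefore $\operatorname{gap}(\hat I)>0$, and $\hat{\mathcal T}_N=\mathcal T$ as in Appendix B. ∎
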